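\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\err}{\mathrm{err}}

\begin{document}

\title{The Smallest Stability Radius of the Minimum Sum-of-Squares
Clustering Problem with Integer Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cuong, Yao and Yen proved that the global solution map of the minimum
sum-of-squares clustering problem is upper Lipschitz in some neighborhood of
any set of pairwise distinct data points. We determine how small this
neighborhood can be for integer data. For $m$ distinct integer points of
diameter at most $m^3$ and $k$ clusters, where $k\to\infty$ and $k=o(m)$, the
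smallest radius (for Lipschitz constant one) is
\[
\exp\Big(-(1+o(1))\min\big\{2k\log(m/k),\,\sqrt{2m\log m}\big\}\Big)
\]
in every dimension. The second term comes from Landau's function. For each
$\varepsilon>0$, all large $m$ and a suitable $k$, we find $m$ distinct integers
in $[0,C_\varepsilon m]$ with a unique optimal partition such that moving one of
them by at most $\exp(-(1-\varepsilon)\sqrt{2m\log m})$ displaces every optimal
centroid by at least $m/k$. For fixed $k\ge5$ and diameter at most $C_km$, the
smallest radius has the exact order $m^{-2k-1}$ along an arithmetic progression
of values of $m$. In contrast, for integer data of polynomial diameter,
nontrivial local solutions without empty clusters are stable in a neighborhood
of inverse polynomial radius.

\medskip\noindent\textbf{Keywords:} clustering problem $\cdot$ global solution
map $\cdot$ stability radius $\cdot$ integer data $\cdot$ Landau's function
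\end{abstract}

\section{Introduction}

In the \textit{minimum sum-of-squares clustering} (MSSC) problem, one chooses $k$
centroids for $m$ data points so as to minimize the sum of the squared distances
from the points to their nearest centroids. Since data are rarely exact, one
wants to know how much they may change before the optimal centroids jump.

\medskip
Cuong, Yao and Yen \cite{CYY} gave a qualitative answer. At pairwise distinct
data, the optimal value is locally Lipschitz, the global solution map is locally
upper Lipschitz, and the local solution map has the Aubin property at every
nontrivial local solution. Their neighborhoods come from continuity arguments
and are not estimated. For the related multi-source Weber problems, Hai, Long,
Nam and Yen \cite{HLNY} recently found explicit Lipschitz constants of the
optimal value and semicontinuity properties of the solution maps. Other work
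derives statistical or algorithmic conclusions from uniqueness of the optimum
\cite{BPS}, from a margin condition \cite{LP}, or from an assumed stability
radius \cite{VDW}.

\medskip
Real data can be arbitrarily close to a tie between two partitions, so a uniform
radius can be expected only for data recorded with finite precision, that is,
after scaling, for integer data. One might hope that small integers give an
inverse polynomial radius, at least on the line, where the problem is solvable
in polynomial time \cite{Gronlund}. We will see that this is false. We are not
aware of an earlier example showing this, or of an earlier estimate of the
worst-case radius.

\medskip
Our first aim is to record a radius that is always valid. An elementary argument
bounds it in terms of the least common multiple of the cluster sizes of two
partitions. The corresponding bound for local solutions is inverse polynomial.

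\medskip
Our second and main aim is to show that the bound for global solutions is sharp,
already on the line. For fixed $k\ge5$ it is attained up to a constant factor
for infinitely many $m$ (Theorem~\ref{fixed}). For $k\to\infty$ and $k=o(m)$ it
is attained up to a factor $1+o(1)$ in the exponent (Theorem~\ref{main} and
Corollary~\ref{cor}). The examples in the two theorems consist of $m$ distinct
integers of size $O(m)$, which is the least possible order.

\medskip
Several ingredients have precedents. Wojtczak \cite{Woj} encoded large numbers
by fractions with small prime denominators. Qian and Wang \cite{QW} used finite
differences to make two sums of square roots nearly equal. The one-point
transfer in Lemma~\ref{two} is Hartigan's test (see \cite{TV}), and
Lemma~\ref{residue} is an application of the character sum method of Graham and
Ringrose \cite{GR}. What has to be done here is to realize a tiny rational
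number as the difference between the costs of two partitions that beat all the
others, using only small integer data.

\medskip
Three sections follow. Section 2 states the problem and the guaranteed radii.
Section 3 describes data sets in which only two partitions compete for
optimality. Section 4 brings their costs close together.

\section{The Problem and Its Guaranteed Stability Radii}

Let $2\le k\le m$, $I=\{1,\dots,m\}$ and $J=\{1,\dots,k\}$. Logarithms are
natural. The space $\R^n$ has the Euclidean norm, and the product spaces
$\R^{n\times m}$ and $\R^{n\times k}$ have the sum norm. For data
$a=(a^1,\dots,a^m)$, the MSSC problem is
\begin{equation}\label{mssc}
\min\Big\{\frac1m\sum_{i\in I}\min_{j\in J}\|a^i-x^j\|^2\ \Big|\
x=(x^1,\dots,x^k)\in\R^{n\times k}\Big\}.
\end{equation}
Its sets of global and of local solutions are denoted by $F(a)$ and $F_1(a)$.

A \textit{partition} $\omega=(I_1,\dots,I_k)$ splits $I$ into $k$ nonempty
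clusters. Let $x_\omega(a)$ be the system of their barycenters. Clearly,
\begin{equation}\label{lip}
\|x_\omega(a)-x_\omega(a')\|\le\|a-a'\|.
\end{equation}
The \textit{cost} of $\omega$ is
\begin{equation}\label{cost}
\Phi_\omega(a)=\sum_{j\in J}\sum_{i\in I_j}\|a^i-x^j_\omega(a)\|^2
=\sum_{i\in I}\|a^i\|^2-\sum_{j\in J}\frac1{|I_j|}\Big\|\sum_{i\in I_j}a^i\Big\|^2 .
\end{equation}
A partition of least cost is \textit{optimal}. Uniqueness is always understood up
to the numbering of the clusters. We use two facts from
\cite[Propositions 1--3, Theorems 1 and 3]{CYY}, valid for pairwise distinct
data. First, $F(a)=\{x_\omega(a)\mid\omega\text{ is optimal}\}$. Second, in an
optimal partition every point is strictly nearer to the barycenter of its own
cluster than to any other barycenter. On the line, optimal clusters therefore
consist of consecutive points.

\begin{definition}
A pair $(L,\delta)$ of positive numbers is \textit{admissible} at $\bar a$ if
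\[
\operatorname{dist}(x,F(\bar a))\le L\|a-\bar a\|
\quad\text{whenever }\|a-\bar a\|<\delta\text{ and }x\in F(a).
\]
The \textit{stability radius} of $\bar a$ is the supremum of the numbers $\delta$
for which $(1,\delta)$ is admissible.
\end{definition}

Theorem 6 of \cite{CYY} says that an admissible pair exists at pairwise distinct
data. To quantify it, let $G(m,k)$ be the largest possible least common multiple
of the $2k$ cluster sizes of two partitions. These sizes sum to $2m$. Hence
\begin{equation}\label{G}
G(m,k)\le (m/k)^{2k},\qquad \log G(m,k)\le(1+o(1))\sqrt{2m\log m}
\end{equation}
as $m\to\infty$, uniformly in $k$. The first bound is the inequality of
arithmetic and geometric means. The second follows from Landau's theorem
\cite{Landau}: the logarithm of the largest least common multiple of positive
integers with sum $M$ is $(1+o(1))\sqrt{M\log M}$.

\begin{theorem}[Guaranteed radius for global solutions]\label{positive}
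Let $\bar a$ consist of pairwise distinct points of $\Z^n$ and have diameter
$U$. Put $\delta_*=1/(3U\,G(m,k))$. Then the pairs $(1,\delta_*)$ and
$(1+kU/\delta_*,\,1)$ are admissible at $\bar a$.
\end{theorem}
\begin{proof}
Let $a=\bar a+h$ with $\|h\|<1$, so that the points of $a$ are pairwise distinct.
For every partition $\omega$,
\[
\Phi_\omega(a)=\Phi_\omega(\bar a)+2\sum_{j\in J}\sum_{i\in I_j}
\langle\bar a^i-x^j_\omega(\bar a),h^i\rangle+\Phi_\omega(h),
\qquad 0\le\Phi_\omega(h)\le\|h\|^2 .
\]
Suppose that $\omega$ is optimal for $\bar a$ and $\omega'$ is not. By
\eqref{cost}, their costs at $\bar a$ differ by at least $1/G(m,k)$. Any two
barycenters are at distance at most $U$, and $U\ge1$. So
\[
\Phi_{\omega'}(a)-\Phi_\omega(a)\ge \frac1{G(m,k)}-2U\|h\|-\|h\|^2>0
\quad\text{if }\|h\|<\delta_* .
\]
For such $h$, every partition optimal for $a$ is optimal for $\bar a$, and
\eqref{lip} gives the first pair. If $\delta_*\le\|h\|<1$, then every
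$x_\omega(a)$ lies within $\|h\|+kU\le(1+kU/\delta_*)\|h\|$ of $F(\bar a)$.
This gives the second pair.
\end{proof}

Following \cite{CYY}, a local solution is \textit{nontrivial} if its components
are pairwise distinct, and a component is \textit{attractive} if it is a nearest
centroid of some data point.

\begin{proposition}[Guaranteed radius for local solutions]\label{local}
Let $\bar a$ be as in Theorem~\ref{positive} and $\delta_1=1/(m^4U)$. Let
$\bar x\in F_1(\bar a)$ be nontrivial, with all components attractive. Then there
is a partition $\omega$ such that, for $\|a-\bar a\|<\delta_1$, the only
$x\in F_1(a)$ with $\|x-\bar x\|<\delta_1$ is $x_\omega(a)$. In particular, the
Aubin property holds on these neighborhoods with constant one.
\end{proposition}
\begin{proof}
By \cite[Theorem 3]{CYY}, every data point has a unique nearest centroid, and
$\bar x=x_\omega(\bar a)$ for the resulting partition $\omega$. For $i\in I_j$
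and $q\ne j$, the number $\|\bar a^i-\bar x^q\|^2-\|\bar a^i-\bar x^j\|^2$ is a
positive integer multiple of $(|I_j||I_q|)^{-2}\ge16/m^4$. So the two distances
differ by at least $8\delta_1$, and their order is preserved when $a$ and $x$
move by less than $\delta_1$. By \cite[Theorems 3 and 4]{CYY}, such an $x$ is a
local solution for $a$ exactly when $x=x_\omega(a)$. It remains to apply
\eqref{lip}.
\end{proof}

\section{Data Sets with Two Competing Partitions}

From now on the data lie on the line. We will construct sets with the following
property.

\begin{definition}
A set of $m$ distinct integers is \textit{$\eta$-fragile} if it has a unique
optimal partition, and one of its points can be moved by at most $\eta$ so that
the points remain distinct, the optimal partition is again unique, and every new
optimal centroid is at distance at least $m/k$ from every old one.
\end{definition}

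At an $\eta$-fragile set, every admissible pair satisfies
\begin{equation}\label{dichotomy}
\delta\le\eta\quad\text{or}\quad L\ge m/\eta .
\end{equation}
In particular, if $\eta\le1$, the stability radius is at most $\eta$.

\medskip
Our data will consist of $N=2k-1$ blocks. Fix real parameters
\begin{equation}\label{param}
b\ge\Lambda\ge1,\qquad W\ge10^6\Lambda^2b^3,\qquad \theta=\frac1{10\Lambda^2}.
\end{equation}
A \textit{chain} consists of integers $b_1,\dots,b_N\in[b/\Lambda,b]$ with sum $m$
and real numbers $Y_1,\dots,Y_N$ such that $c_t=Y_t/b_t$ increases with $t$.
These will be the sizes, the sums and the barycenters of the blocks. Put
$b_0=b_{N+1}=Y_0=Y_{N+1}=0$ and
\[
s_t=b_t+b_{t+1},\qquad y_t=Y_t+Y_{t+1}\qquad(0\le t\le N).
\]
By \eqref{cost}, merging two clusters with sizes $s,s'$ and barycenters $z,z'$
raises the cost by $ss'(z-z')^2/(s+s')$. For adjacent blocks this is
\[
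w_t=\frac{b_tb_{t+1}}{s_t}(c_{t+1}-c_t)^2
=\frac{Y_t^2}{b_t}+\frac{Y_{t+1}^2}{b_{t+1}}-\frac{y_t^2}{s_t}
\qquad(1\le t\le N-1).
\]
Let $\pi_1=\pi_{N-1}=1+\theta$, and $\pi_t=1$ for $1<t<N-1$. Define
\begin{equation}\label{D}
\err=\sum_{t=1}^{N-1}\Big|\frac{w_t}W-\pi_t\Big|,\qquad
D=\sum_{t=1}^{N-1}(-1)^{t+1}w_t=\sum_{t=0}^N(-1)^t\frac{y_t^2}{s_t}.
\end{equation}
Given blocks $B_1,\dots,B_N$, put $B_0=B_{N+1}=\emptyset$. Let $\omega_0$ be the
partition with clusters $B_t\cup B_{t+1}$ for even $t\in[0,N]$, and $\omega_1$
the one given by odd $t$. Both have $k$ clusters, and
$\Phi_{\omega_1}-\Phi_{\omega_0}=D$.

\begin{lemma}[Only two competitors]\label{two}
Consider a chain with $\err<\theta/2$. Let $B_t$ be a set of $b_t$ real numbers
with sum $Y_t$ whose consecutive elements differ by at most $3$. Then the blocks
are disjoint, and every optimal partition of their union is $\omega_0$ or
$\omega_1$.
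\end{lemma}
\begin{proof}
Since $w_t\ge0.95\,W$ and $b_tb_{t+1}/s_t\le b/2$, we have
\begin{equation}\label{spacing}
c_{t+1}-c_t\ge d:=\sqrt{W/b}\ge1000\Lambda b .
\end{equation}
The points of $B_t$ are within $3b$ of $c_t$, so adjacent blocks are separated by
gaps of length at least $d/2$. Fix an optimal partition.

\medskip
{\sc Claim 1.} \textit{No block is split.}

Suppose that consecutive points $\alpha<\alpha'$ of one block lie in different
clusters $S,S'$, with barycenters $z\le\alpha$ and $z'\ge\alpha'$. Put $s=|S|$,
$u=\alpha-z$, $u'=z'-\alpha'$ and $g=\alpha'-\alpha\le3$. We have
\[
u'^2\le\frac s{s+1}(u+g)^2 .
\]
This is trivial if $|S'|=1$. Otherwise, removing $\alpha'$ from $S'$ saves at
least the left side, while adding it to $S$ costs the right side. Also
$u\le u'+g$, since $\alpha$ is nearer to $z$ than to $z'$. Thus
$u'\le(1-\frac1{4s})(u'+6)$, which gives
\[
u'\le24s,\qquad z'-z\le2u'+6\le54s .
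\]
The $i$-th point of $S$ from the right is separated from $\alpha$ by at least
$i/b-1$ gaps between blocks. Averaging gives $u\ge(\frac s{2b}-1)\frac d2$.
If $s\ge4b$, this would imply $u\ge sd/(8b)>54s$. Hence $s<4b$.

Assign all points of $S$ to the centroid $z'$. The sum of squared distances rises
by $s(z'-z)^2<2\cdot10^5b^3$, and only $k-1$ centroids are now in use. By
\eqref{spacing}, some $c_t$ is at distance at least $d/2$ from all of them. Take
$c_t$ as the $k$-th centroid and assign $B_t$ to it. This saves at least
\[
\frac b\Lambda\big((d/2-3b)^2-9b^2\big)\ge\frac{bd^2}{5\Lambda}
=\frac W{5\Lambda}\ge2\cdot10^5b^3 ,
\]
contradicting global optimality in \eqref{mssc}.

\medskip
{\sc Claim 2.} \textit{The partition is $\omega_0$ or $\omega_1$.}

By Claim 1, each cluster can be built by adding whole blocks from left to right.
Altogether this takes $N-k=k-1$ merges, and we compare their total costs. For
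$\omega_0$ and $\omega_1$ the total is less than $(k-1+\frac32\theta)W$.

If the cluster under construction has $v\ge0$ points to the left of $B_t$, its
barycenter is at most $c_t$. So adding $B_{t+1}$ costs at least
\[
\frac{(v+b_t)b_{t+1}}{v+s_t}(c_{t+1}-c_t)^2
=w_t\Big(1+\frac{v\,b_{t+1}}{b_t(v+b_t+b_{t+1})}\Big).
\]
If $v>0$, then $v\ge b/\Lambda$, and this exceeds $w_t$ by at least
$w_t/(3\Lambda^2)>3\theta W$. A cluster with three or more blocks thus forces a
total above $(k-1+\frac52\theta)W$, which is not optimal.

Hence one cluster is a single block, necessarily of odd index, and the others
are pairs of blocks. If the single block is neither $B_1$ nor $B_N$, both $w_1$
and $w_{N-1}$ are paid, and the total exceeds $(k-1+\frac32\theta)W$. This proves
the claim.
\end{proof}

\begin{proposition}[From a near tie to a jump]\label{jump}
Suppose that a chain has integer $Y_t$, $\err\le\theta/4$ and $0<D\le1$. Then
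there is a $(D/b)$-fragile set of $m$ integers in $[0,Cm]$, where
$C=2\sqrt{\Lambda^3W/b^3}$.
\end{proposition}
\begin{proof}
Take $b_t$ consecutive integers and raise the largest $j$ of them by one, where
$0\le j<b_t$. Every integer occurs as the sum of such a set, so we can choose one,
$B_t$, with sum $Y_t$. Its consecutive elements differ by at most $2$. By
Lemma~\ref{two} and $D>0$, the unique optimal partition is $\omega_0$.

From $w_t\le2W$ and $b_tb_{t+1}/s_t\ge b/(2\Lambda)$ we get
$c_{t+1}-c_t\le2\sqrt{\Lambda W/b}$. Since $N\le\Lambda m/b$, the diameter is at
most $2N\sqrt{\Lambda W/b}\le Cm$. An integer translation puts the data in
$[0,Cm]$.

Let $\mu_t=y_t/s_t$ be the barycenter of $B_t\cup B_{t+1}$. We have $\mu_0=c_1$
and $\mu_N=c_N$. For $0<t<N$, the point $\mu_t$ lies between $c_t$ and $c_{t+1}$,
at distance at least $d/(2\Lambda)$ from both. So $\mu_{t+1}-\mu_t\ge500b$ by
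\eqref{spacing}.

Move the largest point of $B_1$ to the right by $\eta=D/b\le1$. By \eqref{D}, the
new value of $D$ is
\[
D-2\eta(\mu_1-\mu_0)+\eta^2\Big(\frac1{s_0}-\frac1{s_1}\Big)\le D-1000D+D<0 .
\]
The difference $c_2-c_1$ decreases by a fraction at most $1/(bd)\le\theta/100$
of itself, so the new chain has $\err<\theta/2$. By Lemma~\ref{two}, the unique
optimal partition is now $\omega_1$. Its centroids are within $1$ of the $\mu_t$
with odd $t$, whereas the old centroids are the $\mu_t$ with even $t$. Finally,
$500b-1\ge2b\ge m/k$.
\end{proof}

\section{Sharpness of the Guaranteed Radius}

We now look for integer chains in which $D$ is positive and as small as its
denominator permits. For fixed $k$ and $U=O(m)$, Theorem~\ref{positive} and
\eqref{G} guarantee a radius of order $m^{-2k-1}$. A polynomial identity shows
that this order is attained.

\begin{theorem}[A fixed number of clusters]\label{fixed}
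For every $k\ge5$ there is a constant $C$ such that, for all large $m$ in an
infinite arithmetic progression, some set of $m$ integers in $[0,Cm]$ is
$Cm^{-2k-1}$-fragile.
\end{theorem}
\begin{proof}
Here $N\ge9$. Take $\Lambda=2^N$. For a function $u$ of $t\in\{0,\dots,N\}$,
write $[u]=\sum_t(-1)^t\binom Nt u(t)$. We use the standard identities
\begin{equation}\label{diff}
[t^j]=0\quad(0\le j<N),\qquad
\Big[\frac1{X+t}\Big]=\frac{N!}{X(X+1)\cdots(X+N)}\quad(X>0).
\end{equation}
The functionals $u\mapsto[t^ju]$, $0\le j\le N$, are linearly independent, by
Vandermonde's determinant.

\medskip
a) \textit{The limiting shape.} Let $\beta_t=\binom{N-1}{t-1}$, so that
$\beta_t+\beta_{t+1}=\binom Nt$ and $\beta_0=\beta_{N+1}=0$. For $\zeta\in\R^N$
put
\[
\gamma(t)=\frac{\beta_t\zeta_t+\beta_{t+1}\zeta_{t+1}}{\binom Nt},\qquad
\hat w_t=\frac{\beta_t\beta_{t+1}}{\binom Nt}(\zeta_{t+1}-\zeta_t)^2 .
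\]
The map $\zeta\mapsto\gamma$ is a linear isomorphism, defined over $\mathbb Q$,
onto the space $\{[\gamma]=0\}$. The identity in \eqref{D} gives
$[\gamma^2]=\sum_{t=1}^{N-1}(-1)^{t+1}\hat w_t$. We claim that there is a strictly
increasing rational $\zeta$ with
\begin{equation}\label{shape}
\sum_{t=1}^{N-1}|\hat w_t-\pi_t|<\theta/4,\qquad[\gamma^2]=0,\qquad[t\gamma]\ne0 .
\end{equation}
Start with an increasing real $\zeta$ for which $\hat w_t=\pi_t$. It satisfies
the first two conditions. In the $N-1$ variables $\zeta_{t+1}-\zeta_t$, the form
$[\gamma^2]$ is nondegenerate and $[t\gamma]$ is a nonzero linear form. Near our
point, the zero set of $[\gamma^2]$ is a smooth hypersurface. If it lay locally in
the hyperplane $[t\gamma]=0$, then $[\gamma^2]$ would vanish on that hyperplane
and have rank at most two. So a nearby real point satisfies \eqref{shape}.
Approximate it by a rational point, and replace $\gamma$ by
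$\gamma-\frac{[\gamma^2]}{2[t\gamma]}\,t$. Since $[t]=[t^2]=0$, this arbitrarily
small correction restores $[\gamma^2]=0$ and changes neither $[\gamma]$ nor
$[t\gamma]$. The claim follows.

\medskip
b) \textit{The correction term.} We seek a rational function $u$ on
$\{0,\dots,N\}$, meaning one with rational values, such that $g=X\gamma+u$
satisfies
\begin{equation}\label{ident}
[(X+t)g]=0,\qquad[(X+t)g^2]+2[g]=0
\end{equation}
identically in $X$. As $[\gamma]=[\gamma^2]=0$, comparing coefficients turns
\eqref{ident} into
\begin{gather}
[u]=-[t\gamma],\qquad[tu]=0,\label{lin}\\
[t\gamma^2]+2[\gamma u]=0,\qquad[u^2]+2[t\gamma u]=0,\qquad[tu^2]+2[u]=0.
\label{quad}
\end{gather}
Put $A_j=[t^j\gamma]$. For a large integer $V$, choose $u_0$ with rational values
that satisfies \eqref{lin} and has $[t^2u_0]=[t^4u_0]=0$ and $[t^3u_0]=V$. Try
$u=u_0+p$, where $p=\xi_1t+\xi_2t^2+\xi_3t^3$. Since $N>7$, we have
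$[p]=[tp]=[p^2]=[tp^2]=0$. Thus \eqref{lin} still holds, and \eqref{quad} is a
linear system for $\xi$ with matrix
\[
2\begin{pmatrix}A_1&A_2&A_3\\A_2&A_3&A_4+V\\0&V&0\end{pmatrix}.
\]
Its determinant $-8V\big(A_1(A_4+V)-A_2A_3\big)$ is nonzero for large $V$, because
$A_1\ne0$. So the required $u$ exists.

\medskip
c) \textit{The chain.} Fix a large common denominator $\lambda$ of the values of
$\gamma$ and $u$. For a large integer $X$, put
\[
b_t=\binom{N-1}{t-1}X+N\binom{N-2}{t-2},\qquad
y_t=\lambda\binom Nt\big(1+(X+t)g(t)\big).
\]
Then $s_t=\binom Nt(X+t)$ and $m=2^{N-1}X+N2^{N-2}$. By \eqref{ident},
$\sum_t(-1)^ty_t=0$. So the recursion $Y_0=0$, $Y_{t+1}=y_t-Y_t$ defines integers
with $Y_{N+1}=0$. Take $b=2^NX$ and $W=\lambda^2X^3$. Then
$b_t\in[b/\Lambda,b]$ for $1\le t\le N$, and \eqref{param} holds if $\lambda$ was
chosen large enough in terms of $k$.

As $X\to\infty$, we have $c_t/X\to\lambda\zeta_t$ and $w_t/W\to\hat w_t$. For
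large $X$ we therefore have a chain with $\err\le\theta/4$. By \eqref{D},
\eqref{diff} and \eqref{ident},
\[
D=\lambda^2\Big[\frac1{X+t}+2g+(X+t)g^2\Big]
=\frac{\lambda^2N!}{X(X+1)\cdots(X+N)} .
\]
This is positive and of order $m^{-2k}$. Proposition~\ref{jump} completes the
proof.
\end{proof}

The constants in this construction grow rapidly with $k$. For growing $k$ we will
instead make most of the cluster sizes $s_t$ distinct primes. The next lemma
shows that only the fractional part of $D$ has to be controlled.

\begin{lemma}[Removing the integer part]\label{tune}
For every $\Lambda\ge1$ there are $H\ge1000\Lambda$ and $b_*\ge H$ with the
following property. Let $b\ge b_*$, $4\le k\le b$ and $W=H^2b^3$. Let
$b_1,\dots,b_N\in[b/\Lambda,b]$ be integers such that $b_1=\dots=b_5$ is even and
$\gcd(b_{N-1},b_N)=1$. Then, for any integers $\rho_5,\dots,\rho_N$, there is a
chain with these sizes and integer $Y_t$ such that $\err\le\theta/4$ and $D$ is
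the fractional part of $\sum_{t=5}^N(-1)^t\rho_t^2/s_t$.
\end{lemma}
\begin{proof}
The constants in $O(\cdot)$ depend only on $\Lambda$. We take $H$ large first and
then $b_*$ large. The ideal spacings $d_t=\sqrt{\pi_tWs_t/(b_tb_{t+1})}$ lie
between $Hb$ and $2\sqrt\Lambda Hb$. Put $e_t=|c_{t+1}-c_t-d_t|$. Suppose that
\begin{equation}\label{e}
\sum_{t=1}^{N-1}e_t=O(b).
\end{equation}
Then the $c_t$ increase and $\err=O(1/H)\le\theta/4$. Moreover
$|D|\le W\cdot\err=O(Hb^3)$, since $\sum_t(-1)^t\pi_t=0$.

By the prime number theorem, there is a prime $g$ within $b$ of $d_1+d_2$. Choose
an integer $g'$, not divisible by $g$, within $2$ of $d_3+d_4$. Put
\[
Y_1=0,\quad Y_2=\lfloor b_1d_1\rfloor,\quad Y_3=b_1g,\quad
Y_4=\lfloor b_1(g+d_3)\rfloor,\quad Y_5=b_1(g+g').
\]
Then $e_1+\dots+e_4=O(b)$. For $t=5,\dots,N-2$ in turn, choose $Y_{t+1}$ nearest
to $b_{t+1}(c_t+d_t)$ subject to $y_t\equiv\rho_t\pmod{s_t}$. This gives
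$e_t\le2\Lambda$. The moduli $s_{N-1}$ and $s_N$ are coprime, so $Y_N$ can be
chosen to satisfy the congruences for both $t=N-1$ and $t=N$, with
$e_{N-1}\le s_{N-1}\le2b$. Since $k\le b$, \eqref{e} holds.

The first five terms of the last sum in \eqref{D} add up to the integer
\[
\sum_{t=0}^4(-1)^t\frac{y_t^2}{s_t}=gY_2+g'Y_4+\frac{b_1}2(g+g')^2 .
\]
So $D$ has the required fractional part. The other terms do not involve $Y_2$ or
$Y_4$. Choose integers $v,v'$ with $gv+g'v'=-\lfloor D\rfloor$ and $0\le v'<g$.
Then $v'=O(Hb)$ and $|v|\le(|D|+1)/g+g'$, so both are $O(b^2)$. Add $v$ to $Y_2$
and $v'$ to $Y_4$. This removes the integer part of $D$. It moves $c_2$ and $c_4$
by $O(b)$, so \eqref{e} still holds.
\end{proof}

The numerators $\rho_t^2$ are squares, so not every fractional part is available.
We need a small positive integer with prescribed quadratic characters. Write
$\chi_d$ for the Jacobi symbol modulo an odd number $d$. We use Weil's bound
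\cite[Theorem 5.41]{LN} in the following form: if $p$ is an odd prime and
$v_1,\dots,v_T$ are distinct modulo $p$, with $T\ge1$, then
$\big|\sum_{u\bmod p}\prod_i\chi_p(u+v_i)\big|\le(T-1)\sqrt p$.

\begin{lemma}[A small numerator]\label{residue}
For every $\varepsilon>0$ the following holds for all sufficiently large $K$ and
$z$. Let $P$ be a product of $K$ distinct primes from $[z,z^2]$, and let signs
$\sigma_p\in\{-1,1\}$ be given for the primes $p\mid P$. Then some integer
$r\in[1,P^\varepsilon]$ satisfies $\chi_p(r)\ne-\sigma_p$ for all these primes.
\end{lemma}
\begin{proof}
Fix an integer $\nu\ge\max\{2,20/\varepsilon\}$. Let $K\ge\nu$, and let $z$ be
large in terms of $\nu$. Split the primes into $\nu$ groups of at most $2K/\nu$
each. The products $q_1,\dots,q_\nu$ of the groups are at most $Q:=z^{4K/\nu}$,
and $Q\le P^{4/\nu}$. Put $R=\lceil Q^3\rceil$ and
\[
r=h_0+q_1h_1+\dots+q_\nu h_\nu ,
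\]
where the $h_i$ are independent and uniform on $\{1,\dots,R\}$. Then
$1\le r\le Q^5\le P^\varepsilon$. It suffices to prove
\begin{equation}\label{bias}
|\mathbb E\,\chi_d(r)|\le2^{-K}\quad\text{for all }d\mid P,\ d>1 .
\end{equation}
Indeed, expanding the product then gives
$\mathbb E\prod_{p\mid P}(1+\sigma_p\chi_p(r))>0$.

If $d\le Q$, averaging over $h_0$ gives $|\mathbb E\,\chi_d(r)|\le d/R\le Q^{-2}$,
which implies \eqref{bias}.

Let $d>Q$. After renumbering the groups, $e=\gcd(d,q_\nu)$ satisfies
$Q^{1/\nu}\le e\le Q$. We have
$\chi_d(r)=\chi_e(r)\prod_{i=1}^{\nu-1}\chi_{\gcd(d,q_i)}(r)$, and the $i$-th factor
of the product is bounded by $1$ and does not depend on $h_i$. Apply the
Cauchy--Schwarz inequality once for each $i=1,\dots,\nu-1$. The $i$-th application
removes that factor and replaces $h_i$ by two independent copies $h_i^0,h_i^1$.
With $T=2^{\nu-1}$, the result is
\[
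|\mathbb E\,\chi_d(r)|^T\le\mathbb E\prod_{\tau\in\{0,1\}^{\nu-1}}
\chi_e\Big(h_0+q_\nu h_\nu+\sum_{i=1}^{\nu-1}q_ih_i^{\tau_i}\Big).
\]
Replacing the $2\nu$ variables by uniform residues modulo $e$ changes the right
side by at most $2\nu e/R\le2\nu Q^{-2}$. The numbers $q_1,\dots,q_{\nu-1}$ are
units modulo $e$. By the Chinese remainder theorem, the resulting expectation is
the product, over the primes $p\mid e$, of
\[
\mathbb E\prod_\tau\chi_p\Big(u+\sum_{i=1}^{\nu-1}u_i^{\tau_i}\Big),
\]
with all variables independent and uniform modulo $p$. The $T$ shifts of $u$ are
distinct except with probability at most $T^2/p$. By Weil's bound, each factor
has absolute value at most $T^2/p+T/\sqrt p\le p^{-1/4}$. Hence, for large $z$,
\[
|\mathbb E\,\chi_d(r)|^T\le e^{-1/4}+2\nu Q^{-2}\le2z^{-K/\nu^2}\le2^{-KT}.
\]
This proves \eqref{bias}.
\end{proof}

\begin{theorem}[A large number of clusters]\label{main}
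For every $\varepsilon\in(0,1)$ there are $k_0$ and $C$ such that, whenever
$k_0\le k\le\sqrt{2m/\log m}$, some set of $m$ integers in $[0,Cm]$ is
$\eta$-fragile with
\[
\eta=(m/k)^{-2(1-\varepsilon)k}.
\]
For $k=\lfloor\sqrt{2m/\log m}\rfloor$, one has
$\eta=\exp\big(-(1-\varepsilon+o(1))\sqrt{2m\log m}\big)$.
\end{theorem}
\begin{proof}
Fix an integer $\ell\ge7/\varepsilon$ and take $k_0$ large in terms of $\ell$. Put
\[
M=m/k,\qquad h=\lfloor M/\ell\rfloor,\qquad q=\lfloor2k/(\ell+1)\rfloor .
\]
Then $M\ge k$, so $M$ is large too.

\medskip
a) \textit{The block sizes.} The function $k^2\log(m/k)$ increases on the allowed
range of $k$ and equals $(1+o(1))m$ at its upper end. So $k\le(1+o(1))M/\log M$.
By the prime number theorem, each interval $(2jh,2(j+1)h]$ with $1\le j\le\ell-3$
contains $(1+o(1))2M/(\ell\log M)\ge q$ primes.

For each such $j$, choose primes $p_1<\dots<p_{q-1}$ in the interval, and define a
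\textit{run} of $q$ integers by $v_1=jh$ and $v_{i+1}=p_i-v_i$. Since $v_2>jh$ and
$v_{i+2}-v_i=p_{i+1}-p_i>0$, all terms are at least $jh$. Consequently they are
all at most $(j+2)h$. The total sum of the runs is at most
\[
qh\,\frac{\ell(\ell-1)}2\le m\,\frac{\ell-1}{\ell+1}.
\]
Let the sequence $b_1,\dots,b_N$ consist of five terms equal to $2h$, then the
runs, then $N'=N-7-(\ell-3)q$ filling terms, and finally $h$ and $h+1$. Choose the
filling terms as nearly equal as possible so that the whole sum is $m$. For large
$k$, we have $k/\ell\le N'\le2k$, and the sum of the filling terms lies between
$m/\ell$ and $m$. Hence all $b_t$ lie in $[M/(3\ell),2\ell M]$, and
Lemma~\ref{tune} applies with $b=2\ell M$ and $\Lambda=6\ell^2$.

\medskip
b) \textit{The residues.} Let $\mathcal T$ be the set of indices $t$ for which
$b_t$ and $b_{t+1}$ belong to the same run. The numbers $s_t$, $t\in\mathcal T$,
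are distinct primes in $[M/\ell,2M]$. There are
$(\ell-3)(q-1)\ge2k(1-5/\ell)$ of them, so their product $P$ satisfies
\[
\log P\ge2k(1-6/\ell)\log M .
\]
Apply Lemma~\ref{residue} with $z=M/\ell$, exponent $1/\ell$ and signs
$\sigma_{s_t}=\chi_{s_t}((-1)^tP/s_t)$. It gives an integer $r\in[1,P^{1/\ell}]$
for which all the congruences
\[
(-1)^t\,\frac P{s_t}\,\rho_t^2\equiv r\pmod{s_t}\qquad(t\in\mathcal T)
\]
are solvable. Choose solutions, and put $\rho_t=0$ for $t\notin\mathcal T$. By the
Chinese remainder theorem, $\sum_t(-1)^t\rho_t^2/s_t\equiv r/P\pmod1$.

Lemma~\ref{tune} now gives an integer chain with $\err\le\theta/4$ and
\[
0<D=r/P\le P^{-(1-1/\ell)}\le M^{-2k(1-7/\ell)}\le\eta .
\]
Since $W/b^3=H^2$ and $\Lambda$ depend only on $\varepsilon$,
Proposition~\ref{jump} completes the proof.
\end{proof}

\begin{corollary}[The smallest stability radius]\label{cor}
Let $k\to\infty$ and $k=o(m)$. Uniformly in $n\ge1$, the smallest stability radius
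of $m$ distinct points of $\Z^n$ of diameter at most $m^3$ is
$\exp(-(1+o(1))E)$, where
\[
E=\min\big\{2k\log(m/k),\,\sqrt{2m\log m}\big\}.
\]
\end{corollary}
\begin{proof}
Since $\log m=o(E)$, the lower bound follows from Theorem~\ref{positive} and
\eqref{G}. Embedding the line in $\R^n$ changes no cost, so examples on the line
suffice for the upper bound. If $k\le\sqrt{2m/\log m}$, use Theorem~\ref{main}
with an arbitrarily small fixed $\varepsilon$.

Otherwise put $k'=\lfloor\sqrt{2(m-k)/\log m}\rfloor$ and $m'=m-k+k'$. Then
$k'\le\sqrt{2m'/\log m'}$ and $2k'\log(m'/k')=(1+o(1))\sqrt{2m\log m}$. Take the
set given by Theorem~\ref{main} for $(m',k')$, and add the points $jm^2$,
$1\le j\le k-k'$. For large $m$, a cluster containing an added point and another
point costs at least $m^4/8$, while any partition of the original points costs
$O(m^3)$. So the added points form singleton clusters in every optimal partition,
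both before and after the move. The jump of the other $k'$ centroids is unchanged.
\end{proof}

\begin{remark}
The choice $L=1$ in the definition of the radius is not essential. By
\eqref{dichotomy}, the examples show that both admissible pairs in
Theorem~\ref{positive} are sharp. For instance, in Theorem~\ref{fixed} a
neighborhood of radius one requires $L$ of order $m^{2k+2}$, and
Theorem~\ref{positive} provides such an $L$. Comparison with
Proposition~\ref{local} shows that the neighborhoods in Theorems 6 and 7 of
\cite{CYY} can differ in size by a superpolynomial factor at the same data and
the same solution.
\end{remark}

\begin{remark}
In Theorem~\ref{main}, the costs of $\omega_0$ and $\omega_1$ differ by at most
$\eta$. For the largest allowed $k$, separating them by error bounds requires an
accuracy of order $\sqrt{m\log m}$ bits, although each data point has only
$\log_2m+O(1)$ bits. No such near tie occurs for the sum of unsquared distances
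on the line, where every partition of integer data has an integer cost.
\end{remark}

\begin{remark}
We have not determined whether the order $m^{-2k-1}$ is attained for $k=2,3,4$,
or whether the constant $C$ in Theorem~\ref{main} can be taken independent of
$\varepsilon$.
\end{remark}

\end{document}
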